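# Dvoretzky's Theorem for Muon and Friends: How Far Norm Selection Can Compress

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers based on linear minimization oracles (LMOs) can be run in any norm. The work introducing EF21-Muon observed that some norms compress the server's messages for free. We show that the reach of this idea is governed by the *Dvoretzky dimension* $k$ of the dual norm, which is, up to constants, the dimension of its largest nearly Euclidean subspace. Let $T=L\Delta/\varepsilon^2$ be the iteration count of uncompressed steepest descent. For every norm on a $d$-dimensional space, $\tilde O(\sqrt{dk}\,T)$ bits per worker suffice to find an $\varepsilon$-stationary point. Conversely, when $T$ and the number of gradient calls are polynomial in $k$, every randomized protocol needs $\Omega(kT)$ bits. For all unitarily invariant matrix norms we match the lower bound up to logarithms. The cost per iteration is therefore about $d$ for Muon and $\sqrt d$ for the nuclear norm. Finally, no norm admits a guarantee of $o(\sqrt d)\,T$ bits for all $T$.

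## 1 Introduction

Muon, Scion and Gluon have turned the norm into a design choice. Each step follows the minimizer of a linear model over a norm ball, and different balls produce very different updates. In distributed training, this choice also affects what must be transmitted.

### 1.1 The Cost of a Step

A server and $n$ workers solve
$$\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{j=1}^n f_j(X)\Big\},$$
where worker $j$ holds $f_j$, and $\mathcal S$ is a $d$-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. They seek an *$\varepsilon$-stationary* point, one with $\|\nabla f(X)\|_\star\le\varepsilon$. With smoothness $L$ and initial gap $\Delta$, steepest descent takes $O(T)$ iterations, where
$$T:=L\Delta/\varepsilon^2 .$$
Each iteration sends $d$ numbers in each direction.

EF21-Muon (Gruntkowska et al., 2025) shortens these messages through contractive compression. Its guarantee pays for this in extra rounds, and the total remains of order at least $dT$ (Section 2).

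### 1.2 Norm Selection: How Far Does It Go?

Appendix D.1 of that paper suggests another route. The LMO of the nuclear norm has rank one, and the LMOs of the entrywise $\ell_1$ norm and the max-row-sum norm are sparse. These updates are cheap to broadcast. The observation covers three norms and one direction of communication, which raises the question:

> *Which norms reduce the total communication, and by how much?*

Our **contributions** are as follows.

1. **One parameter for all norms.** The best compression factor lies between $\sqrt{d/k}$ and $d/k$, up to logarithms (Theorems 1 and 2). The lower bound on communication covers arbitrary compressors, error feedback and local steps.
2. **Tight bounds for structured norms.** Every unitarily invariant norm has complexity $\tilde\Theta(kT)$ (Theorem 3). For norms that depend only on the magnitudes of the entries, the LMO can be sparsified to $\tilde O(k)$ entries with only a constant slowdown (Theorem 4).
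3. **A square-root barrier.** For $T\le\sqrt d$, every norm needs $\Omega(\sqrt{dT})$ bits, however cheap its LMO is (Theorem 5).

**Table 1.** Bits per worker for $r\times r$ matrices, $d=r^2$. Bounds omit logarithms and hold in the ranges given in Section 4.

| Norm $\lVert\cdot\rVert$ | Order of $k$ | Lower bound | Upper bound |
|---|---|---|---|
| Any | $k$ | $kT+\sqrt{dT}$ | $\sqrt{dk}\,T$ |
| Spectral (Muon), Schatten-$p$ with $p\ge2$ | $d$ | $dT$ | $dT$ |
| Schatten-$p$ with $1\le p\le2$ | $d^{3/2-1/p}$ | $d^{3/2-1/p}T$ | $d^{3/2-1/p}T$ |
| Nuclear | $\sqrt d$ | $\sqrt d\,T$ | $\sqrt d\,T$ |
| Entrywise $\ell_1$ | $\log d$ | $\sqrt{dT}$ | $\sqrt d\,T$ |
| Max row sum | $\sqrt d\log d$ | $d^{3/4}\sqrt T$ | $d^{3/4}T$ |

### 1.3 Outline

Section 2 defines the model and the parameter $k$. Section 3 presents two algorithms, Section 4 states the results, and Section 5 discusses their limits. Related work and all proofs are in the appendix.

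## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Protocols.** All parties share a random seed and may compute freely. Worker $j$ accesses $f_j$ through an oracle that returns its value and gradient at any point the worker chooses. At most $Q$ calls are made in total.

The server has no oracle. It exchanges self-delimiting binary messages with the workers and then outputs a point. A worker's actions depend only on the seed, its own oracle answers and the bits it has received.

On every admissible instance, the output must be $\varepsilon$-stationary with probability at least $2/3$. The *cost* is the worst-case number of bits on one server–worker link, counting both directions.

**What is the Dvoretzky dimension?** Define
$$k:=\sup_\Gamma\frac{(\mathbb E\|\Gamma\|_\star)^2}{\sup_{\|X\|\le1}\mathbb E\langle\Gamma,X\rangle^2},\tag{1}$$
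where $\Gamma$ ranges over nonzero centered Gaussian vectors in $\mathcal S$. By Milman's form of Dvoretzky's theorem, $k$ is, up to constants, the largest dimension of a subspace on which $\|\cdot\|_\star$ is within a factor of two of a Euclidean norm.

**Why contraction is not enough.** Suppose a compressor $\mathcal C$ uses $b$ bits and satisfies $\mathbb E\|\mathcal C(X)-X\|^2\le(1-\alpha)\|X\|^2$ on the unit ball. Any $2^b$ balls of radius $t$ cover at most a $2^bt^d$ fraction of that ball. Taking $X$ uniform gives $1-\alpha\ge2^{-2b/d}$, so $\alpha=O(b/d)$. This is the uncertainty principle of Safaryan et al. (2022), in a general norm. The round bound of EF21-Muon is at least of order $T/\alpha$, so it never certifies $o(dT)$ bits.

## 3 Distributed Training with Probes

Both algorithms start at $X^0=0$ and use one primitive. A *probe* of a direction $V$ with $\|V\|\le1$ lets all parties learn a number $\tilde g$ that lies between $0$ and $g:=\langle\nabla f(X),V\rangle$ and satisfies $|g-\tilde g|\le\tau$. It takes logarithmically many bits (Lemma 1).

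**Algorithm 1 (any norm).** Use the coordinates and the distribution given by John's theorem (Fact 2). Set $m=\lceil16\sqrt{dk}\rceil$, $K=\lceil108mT\rceil$ and $\tau=\varepsilon/(16d^{3/2})$. For $t=0,\dots,K-1$:

1. With probability $1-1/m$, draw $V$ from the John distribution.
2. Otherwise, draw standard Gaussian vectors $\gamma_1,\dots,\gamma_m$ and probe each $\gamma_l/\|\gamma_l\|$ to obtain $\tilde g_l$. Form $\hat G=\frac1m\sum_l\tilde g_l\|\gamma_l\|\gamma_l$, and let $V$ maximize $\langle\hat G,V\rangle$ over the unit ball.
3. Probe $V$ and set $X^{t+1}=X^t-\tilde gV/L$.

Output a uniformly random one of $X^0,\dots,X^{K-1}$. Abort if more than $12K$ probes are needed.

The two kinds of step complement each other. A gradient with large Euclidean norm makes random directions productive. A gradient with small Euclidean norm is easy to estimate in the dual norm.

**Algorithm 2 (unitarily invariant norms).** Let $\mathcal S=\mathbb R^{r\times N}$ with $r\le N$, and let the norm depend only on the singular values. Write $\lambda_j$ for the norm of a rank-$j$ matrix whose nonzero singular values equal one. Scale the norm so that $\lambda_1=1$. Set
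$$\beta=\frac{N\varepsilon^2}{100k(1+\ln r)},\qquad M=\lceil2L\Delta/\beta\rceil .$$
At the current point $X$, perform the following *sweep* over $j=1,\dots,r$:

1. By power iteration with probes, extract an approximate top singular pair $(u_j,v_j)$ of $\nabla f(X)$, after projecting out the earlier left and right vectors of this sweep.
2. Probe $V=\lambda_j^{-1}\sum_{i\le j}u_iv_i^\top$. If $\tilde g^2\ge j\beta$, replace $X$ by $X-\tilde gV/L$ and begin a new sweep.

Output $X$ when a sweep ends without a step, or just before the $(M+1)$st extraction overall.

## 4 Communication Bounds

Admissible instances satisfy two standard assumptions.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each $f_j$, and hence $f$, is $L$-smooth: $\|\nabla f_j(X)-\nabla f_j(Y)\|_\star\le L\|X-Y\|$.

The upper bounds need smoothness only of $f$. Throughout, $T\ge1$.

### 4.1 Arbitrary Norms

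**Theorem 1.** *For every $p\ge1$ there are $c_p,C_p>0$ with the following property. Let $n=2$, $k\ge C_p$, $C_p\le T\le k^p$ and $Q\le2^{\sqrt k}$. Then every protocol sends at least $c_pkT$ bits from the server to a worker in the worst case, even if worker-to-server communication is unlimited.*

Giving each of the two hard functions to half of the workers extends this to the length of a common broadcast for any $n\ge2$.

**Theorem 2.** *For every norm and every $n$, Algorithm 1 solves the problem at cost $O\big(\sqrt{dk}\,T\log(2ndT)\big)$.*

For polynomially many iterations and oracle calls, these theorems give a dichotomy. A family of norms permits polynomial savings over $dT$ **if and only if** $k\le d^{1-\Omega(1)}$.

### 4.2 Structured Norms

**Theorem 3.** *For every unitarily invariant norm and every $n$, Algorithm 2 solves the problem at cost $O\big(kT\log^3(2ndT)\big)$.*

Together with Theorem 1, this settles all Schatten and Ky Fan geometries up to logarithms. For Muon, $k\asymp d$, so the order $dT$ in the guarantee of EF21-Muon cannot be improved. For every fixed Schatten exponent $p<2$, it can be improved polynomially.

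The next result concerns only the server's message.

**Theorem 4.** *Suppose $\|X\|$ depends only on the absolute values of the entries of $X$. For each $V$ with $\|V\|\le1$, there is a random $\hat V$ with at most $\frac\pi2k(1+\ln d)$ nonzero entries in expectation such that*
$$\mathbb Ef(X+t\hat V)\le f(X+tV)+Lt^2/2$$
*for all $X$, $t$ and $L$-smooth $f$.*

Take $V$ to be the LMO direction and $t=\|\nabla f(X)\|_\star/(2L)$. The expected decrease is then at least $\|\nabla f(X)\|_\star^2/(4L)$. A dense LMO can thus be sparsified without contraction or error feedback.

### 4.3 The Square-Root Barrier

Since $k$ can be as small as $\log d$, one might hope for almost dimension-free communication. This is impossible.

**Theorem 5.** *Let $n=2$, $Q\le2^{d^{1/8}}$ and $T\ge C$.*

*(a) For every norm, if $T\le\sqrt d$, every protocol costs at least $c\sqrt{dT}$.*

*(b) For the max-row-sum norm on $\mathbb R^{s\times m}$, if $m\ge C$ and $T\le m/\ln^2m$, every protocol costs at least $cs\sqrt{mT}$.*

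In (b), $\sqrt{dk}\asymp s\sqrt{m\log m}$. Hence the coefficient $\sqrt{dk}$ in Theorem 2 is optimal up to logarithms, across the whole range of $k$. By (a), the nuclear and entrywise $\ell_1$ norms have the smallest coefficient that any norm can have, again up to logarithms.

## 5 Limitations

The bounds are worst-case and assume exact gradients. They do not exclude the constant-factor savings seen in practice. Algorithms 1 and 2 save bits at the price of more rounds.

Changing the norm changes both $L$ and the meaning of $\varepsilon$, so each geometry is compared with its own uncompressed baseline.

Theorem 5 matches Theorem 2 only for bounded $T$. For the entrywise $\ell_1$ and max-row-sum norms, we do not determine the growth in $T$.

# Appendix

## A Related Work

**Compression.** Algorithm 1 mixes random coordinate descent (Nesterov, 2012) with linear sketching (Ivkin et al., 2019). Algorithm 2 uses distributed power iteration, as PowerSGD and Dion do (Vogels et al., 2019; Ahn et al., 2025). Theorem 4 uses Maurey-type sampling of atoms, as in ATOMO (Wang et al., 2018). Smirnova and Kravatskiy (2026) study sign compression within EF21-Muon, at one bit per parameter per round. Our contribution is to tie the total cost to $k$.

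**Lower bounds.** Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) bound the bits needed for global minimization. For nonconvex stationarity, Huang et al. (2022), Gruntkowska et al. (2024) and Tyurin (2025) treat Euclidean geometry, with restrictions on the algorithms or compressors. To our knowledge, no earlier bound covers arbitrary norms. A related concentration parameter governs norm estimation in streams (Błasiok et al., 2017).

**Proof techniques.** Theorem 1 builds on the hidden chains of Carmon et al. (2020) and the smooth selectors of Arjevani et al. (2023). Query lower bounds in low dimension appear in arXiv:2612.39689 and arXiv:2612.42959, and the latter also nests copies of a construction. Lemma 4 below is a Gaussian variant of the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004), with a Poincaré inequality used as in Andoni et al. (2010).

## B Upper Bounds

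Auxiliary notation is local to each subsection. The classical facts we use are stated in Appendix D.

### B.1 Descent Lemma

**Lemma 1.** *At any $X$ with $f(X)\le f(0)$, a probe costs $O(\log(2n(1+\sqrt{L\Delta}/\tau)))$ bits, and*
$$f(X-\tilde gV/L)\le f(X)-\tilde g^2/(2L).$$

*Proof.* A steepest descent step shows that $\|\nabla f(X)\|_\star\le\sqrt{2L\Delta}$. Worker $j$ rounds $\langle\nabla f_j(X),V\rangle/\tau$ to the nearest integer $N_j$. Then $|\sum_jN_j|\le n(1+\sqrt{2L\Delta}/\tau)$.

Each worker sends $N_j$ modulo a fixed integer just above twice this bound. The server recovers the sum and broadcasts it. The estimate $\frac\tau n\sum_jN_j$ is within $\tau/2$ of $g$, and soft-thresholding it at $\tau/2$ gives $\tilde g$. The descent inequality follows from smoothness and $g\tilde g\ge\tilde g^2$. ∎

In particular, neither algorithm ever increases $f$.

### B.2 Proof of Theorem 2

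Consider an iterate whose gradient $G$ satisfies $\|G\|_\star>\varepsilon$. We use $\tilde g^2\ge g^2/2-\tau^2$.

**Case I: $|G|^2\ge\varepsilon^2d/m$.** A John direction has $\mathbb Eg^2=|G|^2/d$. Since $m\le17d$, this gives $\mathbb E\tilde g^2\ge\varepsilon^2/(4m)$. Such a step is taken with probability at least $1/2$.

**Case II: $|G|^2<\varepsilon^2d/m$.** For independent standard Gaussians $\gamma,\gamma'$, the vectors $a=(\gamma+\gamma')/\sqrt2$ and $b=(\gamma-\gamma')/\sqrt2$ are independent standard Gaussians, and
$$\gamma\gamma^\top-\gamma'\gamma'^\top=ab^\top+ba^\top .$$
By (1) and Fact 2, $\mathbb E\|\gamma\|_\star\le\sqrt k$. Jensen's inequality therefore gives
$$\mathbb E\Big\|\frac1m\sum_l\langle G,\gamma_l\rangle\gamma_l-G\Big\|_\star\le2\,\mathbb E\Big\|\frac1m\sum_l\langle G,b_l\rangle a_l\Big\|_\star\le2|G|\sqrt{\frac km}\le\frac\varepsilon8 .$$
Rounding adds at most $\tau\,\mathbb E[\|\gamma\|\|\gamma\|_\star]\le\tau d^{3/2}=\varepsilon/16$.

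The direction in step 2 satisfies $g\ge\|G\|_\star-2\|\hat G-G\|_\star$. Hence $\mathbb Eg\ge\varepsilon/2$ and $\mathbb E\tilde g^2\ge\varepsilon^2/9$. Such a step is taken with probability $1/m$.

In both cases the expected decrease is at least $\varepsilon^2/(18mL)$. The expected number of nonstationary iterates is thus at most $18mT\le K/6$. The expected number of probes is $2K$, so the run aborts with probability at most $1/6$. Lemma 1 gives the cost. ∎

### B.3 Proof of Theorem 3

Put $H=1+\ln r$. Note that $\lambda_j$ is nondecreasing and $1\le\lambda_j\le j$.

**Lemma 2.** *For every $G$, with singular values $\sigma_1\ge\dots\ge\sigma_r$, some $s$ satisfies*
$$\frac{s\sigma_s^2}{\lambda_s^2}\ge\frac{N\|G\|_\star^2}{3kH}.$$

*Proof.* Let $\Sigma=\operatorname{diag}(\sigma_i)$ and $\Gamma=\Sigma W$, where $W$ is a standard Gaussian $r\times N$ matrix. A uniformly chosen singular value of $W$ has second moment $N$ and fourth moment $N(N+r+1)\le3N^2$. By Hölder's inequality, its mean $\theta$ is at least $\sqrt{N/3}$.

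Rotation invariance gives $\mathbb E(WW^\top)^{1/2}=\theta I$. By unitary invariance and Jensen's inequality,
$$\mathbb E\|\Gamma\|_\star=\mathbb E\big\|[\Sigma(WW^\top)^{1/2},\,0]\big\|_\star\ge\theta\|G\|_\star .$$

If $\|X\|\le1$, then $\sigma_i(X)\le1/\lambda_i$. Von Neumann's trace inequality gives
$$\mathbb E\langle\Gamma,X\rangle^2=|\Sigma X|^2\le\sum_i\frac{\sigma_i^2}{\lambda_i^2}\le H\max_s\frac{s\sigma_s^2}{\lambda_s^2}.$$
Now apply (1). ∎

**Step I: Extracting a pair.** Let $G=\nabla f(X)$, and let $B$ be its projection at the $j$th extraction. Since $G-B$ has rank at most $2(j-1)$, we have $\sigma_1(B)\ge\sigma_{2j-1}$ whenever $2j-1\le r$.

Draw a standard Gaussian $\gamma$. Let $v_j$ be the normalization of $(B^\top B)^q\gamma$, and $u_j$ that of $Bv_j$. Each matrix–vector product uses at most $N$ rank-one probes. The projections are applied locally after rounding, so orthogonality is exact. If a zero vector occurs, use any orthonormal extension.

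Suppose $\sigma_1(B)\ge\varepsilon/(2d)$, and set $\delta=1/(3(M+r))$. With probability at least $1-\delta$, the component of $\gamma$ along a top singular vector has magnitude at least $\delta/2$, and $|\gamma|^2\le2d/\delta$. In exact arithmetic, $q=O(\log(d/\delta))$ then gives $u_j^\top Gv_j\ge0.9\,\sigma_1(B)$.

Each rounded product has error at most $\eta\,\sigma_1(B)$ times the length of its input, where $\eta=2d^{3/2}\tau/\varepsilon$. The accumulated error is at most $((1+\eta)^{2q}-1)\sigma_1(B)^{2q}|\gamma|$. The exact vector has length at least $\sigma_1(B)^{2q}\delta/2$. Taking $\tau=\varepsilon(\delta/d)^C$ therefore ensures
$$u_j^\top Gv_j\ge\sigma_1(B)/2.\tag{2}$$

Consider the run without the limit $M$. With probability at least $2/3$, inequality (2) holds for each of its first $M+r$ extractions that has $\sigma_1(B)\ge\varepsilon/(2d)$. Assume this event.

**Step II: A nonstationary point yields a step.** Let $\|G\|_\star>\varepsilon$. Take $s$ from Lemma 2 and $j=\lceil s/2\rceil$. Then $\sigma_s\ge\varepsilon/(2d)$.

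If the sweep reaches index $j$, (2) gives $g\ge j\sigma_s/(2\lambda_j)\ge2\tau$. Therefore
$$\tilde g^2\ge\frac{j^2\sigma_s^2}{16\lambda_s^2}\ge j\,\frac{s\sigma_s^2}{32\lambda_s^2}\ge j\beta ,$$
and a step is taken.

**Step III: Accounting.** A step that uses $j$ pairs lowers $f$ by at least $j\beta/(2L)$. All steps together therefore use at most $M$ pairs.

Suppose the output were nonstationary. By Step II its sweep did not run to the end, so it was interrupted by the limit $M$. Continuing the sweep would produce a step and bring the total above $M$ pairs, a contradiction.

A Gaussian supported on one row shows $k\ge cN$. The run thus uses $O(MNq)=O(kTHq)$ probes, and Lemma 1 gives the cost. ∎

### B.4 Proof of Theorem 4

Let $D=\frac\pi2k(1+\ln d)$. Given $G$, apply (1) to $\Gamma=(\gamma_iG_i)_i$. By Jensen's inequality, $\mathbb E\|\Gamma\|_\star\ge\sqrt{2/\pi}\,\|G\|_\star$. So some $Z$ in the unit ball has $\sum_i(G_iZ_i)^2\ge2\|G\|_\star^2/(\pi k)$.

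Change signs and relabel so that $G_iZ_i$ is nonnegative and nonincreasing. Some $s$ then has $s(G_sZ_s)^2\ge\|G\|_\star^2/D$. Keeping the first $s$ entries of $Z$ gives an $s$-sparse $U$ in the unit ball with
$$\langle G,\sqrt{D/s}\,U\rangle\ge\|G\|_\star .$$

Since $G$ was arbitrary, the separation theorem shows that $V$ is a finite convex combination $\sum_l\pi_l\sqrt{D/s_l}\,U_l$, with $U_l$ being $s_l$-sparse and $\|U_l\|\le1$. Form $\hat V$ by keeping term $l$ independently with probability $p_l=\min\{1,\pi_lD/s_l\}$ and dividing it by $p_l$. The expected support size is at most $\sum_lp_ls_l\le D$.

Randomize the terms one at a time. Term $l$ adds an independent mean-zero perturbation with expected squared norm at most $\pi_l$. By smoothness, this raises $\mathbb Ef$ by at most $Lt^2\pi_l/2$. Summing over $l$ proves the claim. ∎

## C Lower Bounds

We use two reductions.

First, rescaling the argument and the values turns an instance with parameters $(L_0,\Delta_0,\varepsilon_0)$ into an admissible one whenever $T\ge L_0\Delta_0/\varepsilon_0^2$.

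Second, suppose $\|Av\|_\star\le|v|$ for all $v$. Then $|A^\top X|\le\|X\|$. The pullback $f(X)=F(A^\top X)$ has gradient $A\nabla F$ and inherits any Euclidean smoothness constant of $F$.

### C.1 Proof of Theorem 1

By Fact 1, it suffices to work in a Euclidean space of dimension $D\ge ck$. We force worker 2 to learn $\Omega(T)$ independent vectors of dimension at least $D/2$, all of which use the same coordinates.

**Step I: The construction.** Let $J=\lceil4p\rceil$ and $\ell=\lfloor D^{2/3}\rfloor$, and let $1\le b\le k^{1/4}$ be an integer. A point $x$ consists of blocks $z_{h,t}\in\mathbb R^\ell$ for $h\in[J]$, $t\in[b]$, and a block $y$ holding the remaining coordinates. For large $k$, $y$ has dimension at least $D/2$. We scale the coordinates so that
$$|x|^2=|y|^2+\sum_{h,t}b^{h-1}|z_{h,t}|^2 .$$

Take a $b$-ary tree whose root has height $J$ and whose leaves have height $0$. Each non-root node $\nu$ has a *key* $\kappa_\nu\in\mathbb R^\ell$. Each leaf also has a *pointer* $u_\nu$ in the $y$-space. All are independent and uniform on spheres of radius $10$. By the spherical cap bound, such a vector in dimension $a$ lies within distance $7$ of a fixed point with probability at most $e^{-a/4}$.

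Fix nonincreasing $C^2$ functions $\chi,w,\phi:\mathbb R\to[0,1]$ such that:

- $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$;
- $w=1$ on $(-\infty,1]$, $w(2)\ge0.9$, $w'\le-0.1$ on $[2,6]$, and $w=0$ on $[7,\infty)$;
- $\phi=1$ on $(-\infty,1]$, $\phi'\le-0.01$ on $[2,50]$, and $\phi=0$ on $[51,\infty)$.

Let $\psi(a)=1-\chi(4a-2)$. It vanishes for $a\le1/2$ and equals one for $a\ge3/4$.

For a leaf $\nu$, set
$$q_\nu=0.9\,w(|y-u_\nu|)+0.1\,\phi(|y-u_\nu|).$$
For a node $\nu$ of height $h\ge1$, with children $\nu1,\dots,\nu b$, set
$$\delta_t=|z_{h,t}-\kappa_{\nu t}|,\qquad e_t=1-\chi(\delta_t-2),\qquad\omega_t=\big(1-\chi(\delta_t-4)\big)\,\chi\Big(\sum_{s<t}e_s\Big),$$
$$q_\nu=\frac1b\sum_{t=1}^b\Big[0.9\,w(\delta_t)+\lambda\,\omega_t\big(q_{\nu t}+\psi(q_{\nu t})\phi(\delta_t)\big)\Big].\tag{3}$$
Here $\lambda\le0.05$ is an absolute constant chosen below. Informally, the *selector* $\omega_t$ picks the first child whose key has not been found, and solving that child's problem reveals the direction to its key.

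The support of $\omega_t$ lies in $\{\delta_t\ge4\}$, while those of later selectors lie in $\{\delta_t\le3\}$. The supports are therefore disjoint, and $0\le q_\nu\le1$.

With $P(z)=\frac12(|z|-20)_+^2$, define
$$F=P(y)+\sum_{h,t}b^{h-1}P(z_{h,t})-b^Jq_{\rm root}.$$
Define $\tilde q_\nu$ and $\tilde F$ in the same way, but omit the term $\psi\phi$ in (3) at height one. By monotonicity, $\tilde q_\nu\le q_\nu$. The workers hold
$$f_1=2\tilde F,\qquad f_2=2(F-\tilde F).$$

**Lemma 3.** *The functions $F$ and $\tilde F$ are $C_J$-smooth, and $F(0)-\inf F\le b^J$. There is $\varepsilon_J>0$ such that $|\nabla F(x)|\le\varepsilon_J$ implies $\delta_t\le2$ for all children of the root. Both constants depend only on $J$.*

*Proof.* The gap bound is immediate. For smoothness, call a function *$R$-regular* if its derivatives of order $i=0,1,2$ are $O_J(R^{-i})$ in operator norm. We show by induction that $q_\nu$ is $b^{h/2}$-regular at height $h$. This is clear for leaves.

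At height $h$, let $R=b^{(h-1)/2}$. The functions $q_{\nu t}$, $w(\delta_t)$, $\phi(\delta_t)$ and $e_t$ are $R$-regular. The nonnegative sum $E=\sum_{s<t}e_s$ has a block-diagonal Hessian of norm $O(R^{-2})$, so $|\nabla E|^2=O(E/R^2)$. Hence $\chi(E)$ and $\omega_t$ are $R$-regular. By disjointness, so is the sum of all selector terms in (3).

The sum $\sum_tw(\delta_t)$ has gradient $O(\sqrt b/R)$ and Hessian $O(R^{-2})$. Dividing by $b$ completes the induction. The same argument applies to $\tilde q_\nu$, and the $P$-terms are $1$-smooth.

Now fix $x$ with $|\nabla F(x)|\le\varepsilon_J:=10^{-4}\lambda^{J+1}$. Call a node *active* if all selectors on the path from the root to it equal one at $x$. Suppose $\nu$ is active at height $h$, and freeze the blocks above height $h$. Then $b^Jq_{\rm root}$ is a function of $q_\nu$ with derivative at least $\lambda^Jb^h$.

Moving a block radially away from a key or pointer never decreases $P$. At distance at least $50$, it increases $P$ at rate at least one.

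We show by induction on height that an active leaf has $|y-u_\nu|\le2$, and that an active internal node has all $\delta_t\le2$. In either case $q_\nu\ge0.81$.

For a leaf with $|y-u_\nu|>2$, moving $y$ away from $u_\nu$ increases $F$ at rate at least $10^{-3}\lambda^J$. This is a contradiction.

For an internal node, suppose $t$ is the first index with $\delta_t>2$. Move $z_{h,t}$ radially so that $\delta_t$ grows at unit rate.

- If $\delta_t\le5$, the term $0.9w(\delta_t)$ falls at rate at least $0.09$. The selector terms change at rate at most $C\lambda$, with $C$ absolute, since the children's functions do not involve $z_{h,t}$. Choose $\lambda$ so that $C\lambda\le0.04$. Then $bq_\nu$ falls at rate at least $0.05$.
- If $\delta_t>5$, then $\omega_t=1$ and the child $\nu t$ is active. By induction $\psi(q_{\nu t})=1$, so the derivative of $bq_\nu$ is $0.9w'(\delta_t)+\lambda\phi'(\delta_t)$. This is nonpositive, and it is at most $-0.01\lambda$ if $\delta_t\le50$.

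In all cases $F$ grows at rate at least $0.01\lambda^{J+1}b^{h-1}$, while $x$ moves at speed $b^{(h-1)/2}$. This again contradicts the choice of $x$. The root is always active, which proves the lemma. ∎

**Step II: Keys cannot be guessed.** Treat the output as a final query. A query *touches* a node $\nu t$ if the corresponding $\delta_t$ is at most $7$. It *opens* a non-root node $\mu$ if $q_\mu\ge1/2$ there and, when $\mu$ is a leaf, the query is made by worker 2.

A query that neither touches nor opens $\mu$ receives the answer it would receive if the distance to $\kappa_\mu$ were replaced by $+\infty$. Consequently, up to and including the first query that touches or opens $\mu$, the query points agree with those of a run independent of $\kappa_\mu$.

The probability that some node is touched without having been opened earlier is therefore at most
$$Jb^J(Q+1)e^{-\ell/4}\le1/6$$
for large $k$.

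Suppose this does not happen and the protocol succeeds. By Lemma 3, the output touches all children of the root, so they were opened. By (3), a query that opens an internal node touches at least $b/3$ of its children.

Descending the tree, at least $H:=\lceil(b/3)^J\rceil$ leaves were opened. For each of them, worker 2 made a query with $|y-u_\nu|\le7$. We call such a query a *hit* of $u_\nu$. Thus worker 2 hits $H$ distinct pointers with probability at least $1/2$.

**Step III: Hits cost bits.** At any point, at most one root-to-leaf path has that point in the supports of all its selectors. This path is determined by the keys. Nearby, $F$ and $\tilde F$ involve no pointer except that leaf's, and they coincide unless it is hit. Worker 2's oracle answers thus depend only on the keys and on the pointers it hits.

Fix the seed, the keys and a string of $B$ incoming bits, and run worker 2 alone. List the pairs (query number, leaf) at which a new pointer is hit, in lexicographic order, and keep the first $H$. There are at most $(Qb^J)^H$ possible lists.

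Given a list, each listed query point is determined by the earlier pointers in the list. The list therefore occurs with probability at most $e^{-HD/8}$. A union bound over incoming strings and lists gives
$$\tfrac12\le2^B\big(Qb^Je^{-D/8}\big)^H .$$
For large $k$, this implies $B\ge cDH$.

Finally, take $b=\lfloor(T/C_J')^{1/J}\rfloor$, where $C_J'=16C_J/\varepsilon_J^2\ge1$. Then the instance rescales to an admissible one, $1\le b\le k^{1/4}$, and $B\ge c_pkT$. ∎

### C.2 Proof of Theorem 5

We hide a few large gradient entries in noise that is small in the dual norm. The following lemma shows that locating them is expensive.

Choose $\theta_1,\dots,\theta_s$ independently and uniformly from $[m]$, and call the cells $(i,\theta_i)$ *planted*. Two players hold matrices $a,b\in\mathbb R^{s\times m}$. Given $\theta$, different cells are independent. In each cell, the two entries are jointly Gaussian with mean zero and variance one. Their correlation is zero in planted cells and $\rho=\sqrt{1-\eta^2}$ elsewhere.

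**Lemma 4.** *For any estimate $\hat\theta$ computed from the seed and a transcript of at most $B$ bits,*
$$\frac1s\sum_i\Pr(\hat\theta_i=\theta_i)\le\frac1{m-1}+6\sqrt{\frac B{s(m-1)\eta^2}} .$$

*Proof.* Fix the seed and $\theta$. In each unplanted cell $e$, write $a_e$ and $b_e$ as $\sqrt\rho\,w_e$ plus independent Gaussian noises, with $w_e$ standard Gaussian. Given $w$, all entries are independent. For the transcript $\Pi$, the mutual informations $I_e=I(\Pi;a_e,b_e\mid w)$, in nats, therefore satisfy $\sum_eI_e\le B$.

Fix $e$ and condition on $w_{-e}$. Let $h(a_e,b_e)$ be the unit vector of square roots of the conditional transcript probabilities. The inputs leading to a given transcript form a product set. Hence each coordinate of $h$ is a product of a nonnegative function of $a_e$ and one of $b_e$.

Since $\mathrm{KL}(P\|P')\ge|\sqrt P-\sqrt{P'}|^2$, we have $I_e\ge\mathbb E\operatorname{Var}(h\mid w_e)$. Here variances are summed over coordinates, and expectations include $w_{-e}$.

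The squared correlation of $w_e$ and $a_e+b_e$ is $2\rho/(1+\rho)$, and $a_e-b_e$ is independent of this pair. Fact 4 gives
$$I_e\ge\frac{1-\rho}{1+\rho}\,\mathbb E\operatorname{Var}h\ge\frac{\eta^2}8\,\mathbb E|h(a_e,b_e)-h(a_e',b_e')|^2,$$
where primes denote an independent copy.

By the product form and the AM–GM inequality,
$$2\langle h(a_e,b_e),h(a_e',b_e')\rangle\le\langle h(a_e,b_e),h(a_e',b_e)\rangle+\langle h(a_e,b_e'),h(a_e',b_e')\rangle .$$
It follows that $\mathbb E|h(a_e,b_e)-h(a_e',b_e)|^2\le8I_e/\eta^2$.

The pair $(a_e',b_e)$ has the planted distribution, and $\mathrm{TV}(P,P')\le|\sqrt P-\sqrt{P'}|$. So additionally planting $e$ changes the law of $\Pi$ by at most $\sqrt{8I_e}/\eta$ in total variation. For a uniformly random unplanted $e$, this averages to at most
$$\zeta:=\sqrt{8B/(s(m-1)\eta^2)} .$$

Let $\theta'$ be obtained by moving the planted cell of $e$'s row, say row $i$, to $e$. The pair $(\theta,\theta')$ is exchangeable. Passing through the instance with both cells planted shows that the transcript laws under $\theta$ and $\theta'$ are at average distance at most $2\zeta$. Under $\theta$, the event $\hat\theta_i=\theta_i'$ has probability at most $1/(m-1)$. The claim follows. ∎

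**Lemma 5.** *Suppose a linear map $A:\mathbb R^{s\times m}\to\mathcal S$ satisfies*
$$\frac{c_0}{\sqrt s}\sum_i\max_j|v_{ij}|\le\|Av\|_\star\le|v|\quad\text{for all }v.\tag{4}$$
*If $m,T\ge C$ and $Q\le2^{cs\sqrt m}$, then every protocol for two workers costs at least $c\min\{s\sqrt{mT},\,s^2m/k\}$. The constants depend only on $c_0$.*

*Proof.* Let $\Theta\ge1$ and set
$$\varepsilon_0=\frac{c_0}{1000},\qquad\eta^2=\min\Big\{\sqrt{\frac\Theta m},\ \frac{\varepsilon_0^2s}{10^4k}\Big\}.$$
By (4), $c_0\le1$. Applying (1) to $A\gamma$ gives $k\ge2c_0^2s/\pi$, so $\eta<1$.

**Step I: The instance.** Draw independent standard Gaussian matrices $b$ and $\gamma$. Set $a=\rho b+\eta\gamma$ in unplanted cells, and draw $a$ afresh in planted cells. This is the distribution of Lemma 4. Let
$$\xi=\frac{\eta\gamma}{\sqrt s},\qquad u=\frac{a-\rho b}{\sqrt s}-\xi .$$
Then $u$ vanishes outside the planted cells, and its planted entries are $N(0,2/s)$.

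By (1), $\mathbb E\|A\xi\|_\star\le\eta\sqrt{k/s}$. Markov's inequality shows that, with probability at least $0.98$,
$$\|A\xi\|_\star\le\varepsilon_0\quad\text{and}\quad|u|^2\le200.\tag{5}$$

A linear noise term would make the initial gap too large, so we clip it in a region that is hard to find. Fix an odd $C^2$ function $\varphi$ with $0\le\varphi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. With $y=A^\top X$, define
$$\Lambda=\frac{\Theta+|y|^2}{100},\qquad t=\frac{\langle\xi,y\rangle}\Lambda,\qquad F(y)=\frac12|y|^2-\langle u,y\rangle-\Lambda\varphi(t).$$
The workers hold $f_1=-2\langle a,y\rangle/\sqrt s$ and $f_2=2F-f_1$.

Differentiating gives
$$\nabla F=\mu y-u-\varphi'(t)\xi,\qquad\mu=1-\frac{\varphi(t)-t\varphi'(t)}{50}\in[0.96,1.04],$$
$$\nabla^2F=\mu I-\frac{\varphi''(t)}\Lambda(\xi-t\nabla\Lambda)(\xi-t\nabla\Lambda)^\top .$$
We have $\Lambda\ge0.01$ and $|\nabla\Lambda|^2\le\Lambda$. Also, $|t|\le2$ wherever $\varphi''\ne0$. Under (5), $|\langle\xi,A^\top Z\rangle|\le\|Z\|$ for all $Z$.

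Hence, under (5), both $f_j$ are $O(1)$-smooth in $\|\cdot\|$, and $F(0)-\inf F\le200+\Theta$. We may therefore take $\Theta=cT$.

**Step II: The clipping is not observed.** Wherever $|t|<1$,
$$f_2=|y|^2+2\rho\langle b,y\rangle/\sqrt s .$$
Consider an ideal run in which worker 2 holds this quadratic everywhere, stopped at the protocol's limits of $B$ bits per link and $Q$ queries. This run is a communication protocol on the inputs $(a,b)$.

Given the seed and $b$, worker 2 has at most $2^BQ$ possible query points, and $\xi$ is independent of all of them. Since $\Lambda\ge\sqrt\Theta|y|/50$, each has $|t|\ge1$ with probability at most
$$2\exp\Big(-\frac{\Theta s}{5000\eta^2}\Big)\le2\exp\Big(-\frac{s\sqrt{m\Theta}}{5000}\Big).$$
If $B\le c\,sm\eta^2$ with $c$ small, the real and ideal runs therefore coincide with probability at least $0.99$.

**Step III: The output locates the planted cells.** Let $\hat\theta_i$ maximize $|y_{ij}|$ over $j$ at the ideal output. With probability at least $0.64$, condition (5) holds, the runs coincide and the output is $\varepsilon_0$-stationary. On this event, $\|A(\mu y-u)\|_\star\le2\varepsilon_0$, and (4) gives
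$$\frac1s\sum_i\sqrt s\,\max_j|\mu y_{ij}-u_{ij}|\le0.002 .$$

At most $4\%$ of these summands exceed $0.05$. Every other row is decoded correctly, unless $\sqrt s\,|u_{i\theta_i}|\le0.1$. That event has probability below $0.06$.

The expected fraction of correct rows is thus greater than $1/2$. For small $c$ and large $m$, this contradicts Lemma 4 applied with $2B$ bits. Hence $B>c\,sm\eta^2$, which is the claimed bound. ∎

*Proof of Theorem 5.* (a) Suppose first that $k\le\sqrt{d/T}$. Fact 3 and Lemma 5 with $s=1$ give the bound $c\min\{\sqrt{dT},d/k\}=c\sqrt{dT}$. Otherwise $k\ge d^{1/4}$, $T\le k^2$ and $Q\le2^{\sqrt k}$. Theorem 1 then gives $ckT\ge c\sqrt{dT}$.

(b) The dual norm is $\sum_i\max_j|G_{ij}|$, so $A=I/\sqrt s$ satisfies (4) with $c_0=1$. Since $k\le2s\ln(2m)$, as shown in Appendix D, Lemma 5 gives the claim. ∎

## D Useful Facts

Facts 1–3 hold for every norm on $\mathcal S$.

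**Fact 1** (Dvoretzky–Milman; Pisier, 1989, Chapter 4). We have $k\le d$. There are $D\ge ck$ and a linear map $A:\mathbb R^D\to\mathcal S$ with $\frac12|v|\le\|Av\|_\star\le|v|$ for all $v$.

**Fact 2** (John's theorem). In suitable linear coordinates, $|X|\le\|X\|\le\sqrt d\,|X|$ for all $X$. In these coordinates there is a finitely supported random vector $V$ with $\|V\|=1$ and $\mathbb EVV^\top=I/d$.

**Fact 3** (Bourgain and Szarek, 1988). There are $m\ge d/2$ and a linear map $A:\mathbb R^m\to\mathcal S$ with $c\max_j|v_j|\le\|Av\|_\star\le|v|$ for all $v$.

**Fact 4** (Gebelein's inequality). If $U,W$ are jointly Gaussian scalars with correlation $\varrho$, then $\operatorname{Var}\mathbb E[h(U)\mid W]\le\varrho^2\operatorname{Var}h(U)$ for every square-integrable $h$.

**Values of $k$.** The values in Table 1 follow from standard computations (Figiel et al., 1977).

If the unit ball has $M$ vertices, the Gaussian maximal inequality gives $k\le2\ln M$. For the max-row-sum norm on $\mathbb R^{s\times m}$, $M=(2m)^s$. The entrywise $\ell_1$ norm is the case $s=1$.

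For the Schatten-$p$ norm on $r\times r$ matrices, $\|\Gamma\|_\star\le r^{1-1/p}\sigma_1(\Gamma)$. A net of $e^{O(r)}$ unit rank-one matrices then gives $k\le Cr^{3-2/p}$, in addition to $k\le d$.

In each case, a standard Gaussian matrix in (1) attains the smaller of the available bounds up to a constant.
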